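# SELECTION OF INFORMATION WITH A COUNTER AS THE ONLY MEMORY: EXACT MINIMAX LOSS AND SUBOPTIMALITY OF THRESHOLD RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed proportion $\alpha$ of $N$ i.i.d. non-negative items must be stored on-line so as to maximize their sum. When the distribution is known, the optimal decision compares the item with a threshold that depends only on the step and on the number of items already stored. We ask for the best rule based on these same data when the distribution is unknown. We assume that the mean is bounded, that the upper $\alpha$-quantile lies in a known interval of length $\Delta$, and that the density is uniformly Lipschitz and positive around this interval, with value at least $f$ at the quantile. If the rule may be drawn at random in advance, the minimax loss relative to the known-distribution optimum is asymptotic to $C_*N^{1/3}$, with $C_*=\frac3{10}[\frac{3\pi}2\alpha(1-\alpha)\Delta]^{2/3}f^{-1/3}$. For threshold rules, random or not, the constant is larger by exactly the factor $5\cdot2^{1/3}/6\approx1.05$. Thresholds are therefore not minimax optimal. Our optimal rule begins by storing the worst items.

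## 1. INTRODUCTION AND PROBLEM STATEMENT

Items with i.i.d. non-negative values $x_1,\dots,x_N$, of distribution $\mu$, arrive one at a time. Each is stored ($u_j=1$) or lost ($u_j=0$) on arrival. At most $n$ can be stored, and the gain is $J_N=\sum_ju_jx_j$. We call $a_j=\sum_{k<j}u_k$ the *counter*.

Pronzato [12] solves this problem for known $\mu$: the optimal policy compares $x_j$ with a threshold $s(j,a_j)$. For unknown $\mu$ he substitutes the empirical distribution of all past values. That requires a record of the rejected items, although storage is the scarce resource.

Here $\mu$ is unknown, and the decision may use only $(j,a_j,x_j)$. The counter now measures the capacity used and is also the only trace of the past, so decisions acquire a dual effect in the sense of [2]. We determine the leading term of the smallest possible loss, and ask whether the threshold form remains optimal.

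Under regularity conditions, the regret against hindsight is of order $\log N$ when $\mu$ is known [10], and also when it is unknown and all observations are kept [3]. The dual subgradient method with constant step is, up to a projection, a threshold rule of our type, with a guarantee $O(\sqrt N)$ [1, 9]. Gao et al. [7] obtain $O(N^{1/3})$ by keeping a second real-valued iterate, which is not available here. Qiao and Zhang [13] study selection in random order with $O(\log n)$ words of memory, and inference with finite memory goes back to Hellman and Cover [8]. None of these works gives the optimal loss for rules based on the counter alone.

Fix $\alpha\in(0,1)$, and put $n=\lfloor\alpha N\rfloor$ and $\sigma^2=\alpha(1-\alpha)$. Let $Q=[\bar q-\Delta/2,\bar q+\Delta/2]$ lie in the interior of a compact interval $Q'\subset(0,\infty)$. Given $f>0$ and $\Lambda$, let $\mathcal M$ be the set of distributions with a density $\varphi$ on $[0,\infty)$ such that:

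- the mean is at most $\Lambda$;
- on $Q'$, $\varphi$ is $\Lambda$-Lipschitz and $\varphi\ge1/\Lambda$;
- the quantile $q$ defined by $\mu(x>q)=\alpha$ belongs to $Q$, and $\varphi(q)\ge f$.

A family $(\mu_\theta)_{\theta\in Q}\subset\mathcal M$ is *regular* if $\varphi_\theta(x)$ is jointly measurable, $q(\mu_\theta)=\theta$ and $\varphi_\theta(\theta)=f$. It is *increasing* if the c.d.f. $F_\theta(x)$ is non-increasing in $\theta$.

We assume $\Lambda$ large enough for an increasing regular family to exist. For instance, take $F_\theta(x)=1-\alpha+c\arctan[f(x-\theta)/c]$ on $Q'$, with $c=\min(\alpha,1-\alpha)/2$, and spread the remaining mass uniformly on a fixed interval on each side of $Q'$.

A *table* is a collection of Borel sets $A_j(a)$, with $u_j=1$ if and only if $x_j\in A_j(a_j)$. We impose rejection when $a_j=n$ and storage when $n-a_j=N-j+1$. The second convention can only increase the gain, and it gives $a_{N+1}=n$. In a *threshold table* each $A_j(a)$ is a half-line $(s,\infty)$, with $s\in[-\infty,\infty]$. A *random table* is drawn before the first observation, independently of the data. This includes rules that toss a coin at each step.

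The *loss* $R_N(\mu)$ is the optimal expected gain for known $\mu$, minus $E\{J_N\}$. Section 2 constructs the policies. Section 3 states the results and proves the upper bounds, and Section 4 proves the lower bounds. Constants $c,C$ may change from line to line, and all estimates are uniform over $\mathcal M$.

## 2. DECISION POLICIES

Write $t_j=(j-1)/N$, $\eta_j=u_j-\alpha$ and $z_j=a_j-\alpha(j-1)$. For $G>0$ put $r_G=(G/4\pi^2)^{1/3}$ and define the cycloid
$$K_G(t)=r_G(1-\cos\nu),\qquad t=\frac{\nu-\sin\nu}{2\pi},\qquad0\le\nu\le2\pi .$$
It is of order $\min(t,1-t)^{2/3}$, and direct calculation gives
$$K_G''=-\frac G{K_G^2},\qquad K_G'^2\le\frac{2G}{K_G},\qquad\int_0^1\frac{dt}{K_G}=\frac1{r_G},\qquad\int_0^1K_G'^2\,dt=\frac G{r_G}.\tag{1}$$
Put also
$$G_*=\tfrac34f\Delta\sigma^2,\qquad P(\psi)=\tfrac\Delta4(3\psi-\psi^3),\quad|\psi|\le1 .$$
Then
$$C_*=\frac3{10}\Big(\frac{3\pi\sigma^2\Delta}2\Big)^{2/3}f^{-1/3}=\frac{3G_*}{10f\,r_{G_*}},\qquad\sigma^2P'(\psi)=\frac{G_*}f(1-\psi^2).\tag{2}$$
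If $P(\psi)$ is uniform on $[-\Delta/2,\Delta/2]$, then $\psi$ has the Epanechnikov density $\frac34(1-\psi^2)$ [6], and $E\{\psi^2\}=1/5$.

### 2.1. Threshold rules in a tube

Let $I\subset[-1,1]$ be a closed interval and $S$ a $C^2$ function on $I$ with $S'>0$. Put $K_j=N^{2/3}K_G(t_j)$. The *tube rule* $(G,I,S)$ looks at $\psi=z_j/K_j$. It stores the item if $\psi<\min I$, rejects it if $\psi>\max I$, and otherwise stores it when $x_j>S(\psi)$.

Tube rules are used for $j_0\le j<N-j_0$, where $j_0=\lceil N^{1/4}\rceil$. After that, items are stored until the capacity is reached.

For small $\varepsilon>0$, the threshold table $\mathcal T(G,\varepsilon)$ keeps $|z_j|\le1$ up to step $j_0$ by means of infinite thresholds. It then uses $S=\bar q+(1+\varepsilon)P$ on a closed interval $I\subset(-1,1)$ such that $S(I)$ contains $Q$ in its interior.

### 2.2. A random table with a sorting phase

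Draw $\xi$ uniformly on $Q$, and put
$$Q_1=[\xi-\varepsilon,\max Q+\varepsilon],\qquad Q_2=[\min Q-\varepsilon,\xi+\varepsilon].$$
Let $P_\varepsilon=(1+7\varepsilon/\Delta)P$. Translate $Q_1$ and $Q_2$, in this order, into the range of $P_\varepsilon$, leaving three gaps of length $\varepsilon$. Let $I_1<I_2$ be the preimages of the two translates. Let $S_i=P_\varepsilon+\text{const}$ map $I_i$ onto $Q_i$. Large quantiles are thus assigned to the *lower* tube.

With $m=\lfloor\min(\alpha,1-\alpha)j_0/4\rfloor$ and $a^*=\lceil(1-\alpha)m\rceil$, the table $\mathcal S(\varepsilon)$ is as follows.

1. During the first $m$ steps, store $x_j$ if and only if $x_j\le\xi$. Call the run *low* if fewer than $a^*$ items are stored, and *high* otherwise.
2. During the next $m$ steps, store unless the counter equals $a^*-1$ or $m$. Low runs end at $a^*-1$ and high runs at $m$.
3. Lead low runs to a fixed value $z_{j_0}\in K_{j_0}I_1$, storing as late as possible. Lead high runs to a fixed value in $K_{j_0}I_2$, storing as early as possible. These two paths never meet, so the counter determines the decision.
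4. Use the rule $(G_*,I_1,S_1)$ when $z_j/K_j$ is below the middle of the gap between $I_1$ and $I_2$, and $(G_*,I_2,S_2)$ otherwise.

## 3. PERFORMANCE CHARACTERISTICS

### 3.1. Main results

**Theorem 1** *With infima taken over all random tables, and for every regular family,*
$$\lim_{N\to\infty}N^{-1/3}\inf\sup_{\mu\in\mathcal M}R_N(\mu)=\lim_{N\to\infty}N^{-1/3}\inf\frac1\Delta\int_QR_N(\mu_\theta)\,d\theta=C_* .$$
*As $\varepsilon\to0$, the first limit is approached by $\mathcal S(\varepsilon)$ and the second by $\mathcal T(G_*,\varepsilon)$.*

**Theorem 2** *With the infimum taken over all random threshold tables,*
$$\lim_{N\to\infty}N^{-1/3}\inf\sup_{\mu\in\mathcal M}R_N(\mu)=\frac{5\cdot2^{1/3}}6\,C_* .$$
*This limit is approached by the deterministic table $\mathcal T(G_*/2,\varepsilon)$. It is unchanged if $\mathcal M$ is replaced by any increasing regular family.*

Thresholds are thus asymptotically optimal on average over $\theta$, but not in the worst case.

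**Example:** Let $\varphi(x)=b\exp[-b(x-x_0)]$ for $x>x_0$, a case of the exponential tails studied in [12]. Suppose $b$ is known and $x_0\ge0$ lies in an interval of length $\Delta<b^{-1}\log(1/\alpha)$. This is an increasing regular family with $f=\alpha b$. The minimax loss is asymptotic to
$$\frac3{10b}\Big[\frac{3\pi}2(1-\alpha)\,b\Delta\Big]^{2/3}n^{1/3},$$
and the best threshold table loses about 5% more. $\diamond$

### 3.2. Loss at one step

For a Borel set $A$ define
$$d(A)=\mu(A)-\alpha,\qquad\ell(A)=\int|x-q|\,|1_A-1_{x>q}|\,d\mu,\qquad h(A)=\max Q'-|A\cap Q'|,$$
where $|A\cap Q'|$ is Lebesgue measure. Note that $\ell\le C$ and that $h$ does not depend on $\mu$. Let $d_j,\ell_j$ be the values for the set used at step $j$, and put $L=\sum_jE\{\ell_j\}$. Finally let $\kappa=f/\sigma^2$ and
$$\Gamma(\gamma)=\log(1-\alpha+\alpha e^\gamma)-\alpha\gamma=\sigma^2\gamma^2/2+O(|\gamma|^3).$$

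**Lemma 1** *(i) For a half-line $A=(s,\infty)$, $\ell=d^2/[2\varphi(q)]+O(|d|^3)$.*

*(ii) For every table, $R_N=L+O(\log N)$.*

*If moreover $\varphi(q)=f$, then for every $A$:*

*(iii) $\gamma d-\Gamma(\gamma)\le(1+C\varepsilon)\kappa\ell$ whenever $|\gamma|\le\varepsilon$ and $\varepsilon$ is small;*

*(iv) $d=f(q-h)+O(\ell)$.*

*Proof.* (i) Use Taylor's formula if $s\in Q'$. Otherwise $|d|\ge c$.

(ii) Any policy that stores $n$ items has $E\{J_N\}=nq+NE\{(x-q)^+\}-L$. It suffices to find one with $L=O(\log N)$ for known $\mu$, which is standard [3, 10]. Take the half-line of probability $(n-a_j)/(N-j+1)$. The stored set is then a uniform $n$-subset, so $E\{d_j^2\}=O(1/(N-j+1))$. Apply (i).

(iii) For small $\gamma'$, the quantity $\gamma'd-\ell=\int(x-q+\gamma')(1_A-1_{x>q})\,d\mu$ is largest for $A=(q-\gamma',\infty)$. There it equals $f\gamma'^2/2+O(|\gamma'|^3)$. Take $\gamma'=\gamma/[\kappa(1+C\varepsilon)]$ with $C$ large.

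(iv) We have $f(q-h)=\int_{Q'}(1_A-1_{x>q})f\,dx$. On $Q'$, $|\varphi-f|\le\Lambda^2|x-q|\varphi$. Outside $Q'$, $|x-q|\ge c$. $\square$

### 3.3. Upper bounds

**Lemma 2** *Suppose the rule $(G,I,S)$ is used from a state $z_{j_0}\in K_{j_0}I$, and that $q=S(\psi_0)$ with $\psi_0$ interior to $I$. Then*
$$L=\frac{N^{1/3}}{r_G}\Big[\frac{\sigma^2S'(\psi_0)}4+\frac{G\psi_0^2}{2\varphi(q)}\Big]+O(N^{1/4}).\tag{3}$$
*The error depends on $I,S,\psi_0$ only through bounds on $S'$, $1/S'$, $S''$ and on the distance from $\psi_0$ to the ends of $I$.*

The first term is the cost of random fluctuations of the threshold. The second is the cost of moving the counter to the place where the threshold is correct.

*Proof.* Put $k_j=K_{j+1}-K_j$. For $j_0\le j<N-j_0$, (1) gives
$$k_j=O(K_j^{-1/2}),\qquad k_{j+1}-k_j=O(K_j^{-2}),\qquad\textstyle\sum_jK_j^{-3/2}=O(\log N).$$
Outside $K_jI$ the rule moves $z_j$ towards $K_jI$ by $\alpha$ or $1-\alpha$, while $k_j=o(1)$. Hence $z_j$ stays within distance 2 of $K_jI$. In particular $z_j=o(N-j)$, and the capacity conventions do not intervene.

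Let $e_j=z_j-\psi_0K_j$ and $\beta=\varphi(q)S'(\psi_0)$. Since $e_j/K_j$ is bounded,
$$-d_je_j\ge c\,e_j^2/K_j,\qquad|d_j|\le C|e_j|/K_j,\qquad d_j=-\beta e_j/K_j+O(e_j^2/K_j^2).\tag{4}$$
Now $e_{j+1}=e_j+\eta_j-\psi_0k_j$. Expanding the fourth power and using Young's inequality gives
$$E\{e_{j+1}^4\}\le(1-c/K_j)E\{e_j^4\}+CK_j .$$
So $v_j=E\{e_j^4\}/K_j^2$ satisfies $v_{j+1}\le(1-c/K_j)v_j+C/K_j$. Here $v_{j_0}=O(K_{j_0}^2)$, and $\sum_{j_0\le j<2j_0}1/K_j$ is of order $j_0^{1/3}$. It follows that $v_j=O(1)$ for $2j_0\le j\le N-j_0$.

In this range,
$$E\{e_{j+1}-e_j\}=E\{d_j\}-\psi_0k_j,$$
$$E\{e_{j+1}^2-e_j^2\}=2E\{e_j(d_j-\psi_0k_j)\}+\sigma^2+O(K_j^{-1/2}).$$
Multiply the second identity by $\beta/(2K_j)$, and use (4) and the first identity:
$$E\{d_j^2\}=\frac{\beta\sigma^2}{2K_j}+\psi_0^2k_j^2+\psi_0k_jE\{e_{j+1}-e_j\}-\frac\beta{2K_j}E\{e_{j+1}^2-e_j^2\}+O(K_j^{-3/2}).$$
After summation by parts, the last three terms contribute $O(\log N)$. So does $\sum_jE\{|d_j|^3\}$. Lemma 1(i) and the integrals in (1) now give (3), the remaining steps costing $O(j_0)$. $\square$

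*Upper bound in Theorem 2.* For $\mathcal T(G_*/2,\varepsilon)$, (2) shows that the bracket in (3) is at most $(1+\varepsilon)G_*/(4f)$, whatever $\psi_0$. Moreover,
$$\frac{G_*}{4f\,r_{G_*/2}}=\frac{5\cdot2^{1/3}}6\,C_* .\tag{5}$$

*Upper bounds in Theorem 1.* For $G=G_*$, the bracket is at most $[1+O(\varepsilon)]G_*(1+\psi_0^2)/(4f)$. By (2), it suffices that $P(\psi_0)$ become uniform as $\varepsilon\to0$. This is clear for $\mathcal T(G_*,\varepsilon)$ when $q$ is uniform on $Q$.

For $\mathcal S(\varepsilon)$, fix $\mu\in\mathcal M$. By Hoeffding's inequality, except with probability $e^{-cm}$, low runs have $q\ge\xi-\varepsilon/2$ and high runs have $q\le\xi+\varepsilon/2$. The exceptional event contributes $O(Ne^{-cm})$. The counter stays within distance 2 of its own tube, so Lemma 2 applies conditionally on the initial phase. Up to $O(\varepsilon)$, $P(\psi_0)$ equals $q-\xi-\Delta/2$ for low runs and $q-\xi+\Delta/2$ for high runs. Since $\xi$ is uniform on $Q$, the law of $P(\psi_0)$ tends to the uniform law, uniformly in $\mu$. $\square$

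## 4. LOWER BOUNDS

Fix a regular family and a deterministic table, extended arbitrarily to all integers $a$. Write $L(\theta)$ and $E_\theta$ under $\mu_\theta$. All estimates below are uniform in the table and in $\theta$. We shall bound averages of $L(\theta)$, so the conclusions extend to random tables and to suprema.

Put $\delta=N^{-1/3}$, $y_j=\delta^2z_j$ and $\nabla V(a)=V(a+1)-V(a)$. Let $E_0$ denote expectation when the $u_j$ are i.i.d. Bernoulli($\alpha$), with no capacity constraint.

### 4.1. A change of measure

**Lemma 3** *Fix $M$. Let $V_1,\dots,V_{N+1}$ be functions on $\mathbb Z$ such that $|\nabla V_{N+1}|\le M\delta$ and, for $j\le N$,*
$$|V_j(a)-V_j(a')|\le M\delta^2(1+\delta^2|a-a'|).$$
*Then $X=\sum_{j=1}^{N+1}V_j(a_j)$ satisfies $E_\theta\{X\}\le\log E_0\{e^X\}+(1+o(1))\kappa L(\theta)$.*

*Proof.* Let $W_j(a)=\log E_0\{\exp\sum_{i\ge j}V_i(a_i)\mid a_j=a\}$ and $\gamma_j=\nabla W_{j+1}(a_j)$. The one-step recursion for $W_j$ telescopes to
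$$X-\log E_0\{e^X\}=\sum_{j=1}^N[\gamma_j\eta_j-\Gamma(\gamma_j)].$$
By Lemma 1(iii), it suffices to prove that $\sup_{j,a}|\nabla W_j(a)|=o(1)$.

Translating paths gives
$$|W_j(a)-W_j(a')|\le M\delta^2(N+1-j)+2M\delta|a-a'|.\tag{6}$$
This settles the case $N+1-j\le T$, where $T=\lceil N^{1/2}\rceil$.

Otherwise, over $T$ steps from $a$ or $a+1$, the sum of the $V_i$ depends on the path only through a term $O(T\delta^2)$. Hence
$$\nabla W_j(a)=\log\frac{\sum_i\pi_{i-1}\exp W_{j+T}(a+i)}{\sum_i\pi_i\exp W_{j+T}(a+i)}+O(N^{-1/6}),$$
where $\pi$ is the binomial $(T,\alpha)$ distribution. By (6), the exponentials differ by factors at most $\exp(CN^{1/3})$. The indices with $|i-\alpha T|>N^{0.45}$ have total weight at most $\exp(-cN^{0.4})$ and are negligible. For the others, $\pi_{i-1}/\pi_i=1+O(N^{-0.05})$. $\square$

### 4.2. Three costs

We bound together the cost of moving the counter, the cost of confining it, and the cost of using a wrong threshold.

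For $\varepsilon>0$, let
$$K(t)=(1+2\varepsilon)^{2/3}K_G\Big(\frac{t+\varepsilon}{1+2\varepsilon}\Big).$$
This function is smooth and positive on $[0,1]$ and satisfies $K''=-G/K^2$. The integrals of $1/K$ and $K'^2$ tend to those in (1) as $\varepsilon\to0$.

We use two test functions $\Phi(t,y)$, and write $H=-\Phi_t-\Phi_y^2/2$. Let $\chi(\psi)=\psi^2/2$ for $|\psi|\le1$ and $\chi(\psi)=|\psi|-1/2$ otherwise. Since $\chi-\psi\chi'+\chi'^2/2=0$, the first choice is
$$\Phi=KK'\chi(y/K),\qquad H=G\chi(y/K)/K.\tag{7}$$
The second, for a constant $\bar\psi$, is
$$\Phi=\bar\psi K'y,\qquad H=G\bar\psi y/K^2-\bar\psi^2K'^2/2.\tag{8}$$
In both cases $\Phi(t,0)=0$, $\Phi_y$ is bounded and Lipschitz, $H$ is Lipschitz in $y$, and $\Phi_{tt}=O(1+|y|)$.

Let $g_j(a_j)=\delta\Phi_y(t_j,y_j)/\sigma^2$, so that $g_j=O(\delta)$ and $\nabla g_j=O(\delta^3)$. Along every path, $|y_j|\le1/\delta$, and Taylor's formula gives
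$$\sum_j\Big(g_j\eta_j-\frac{\sigma^2g_j^2}2\Big)=\frac{\Phi(1,y_{N+1})}{\sigma^2\delta}+\frac{\delta^2}{\sigma^2}\sum_jH(t_j,y_j)+O(1).\tag{9}$$
When $a_{N+1}=n$, the first term on the right is $O(\delta)$. Define
$$D_j(a)=\kappa[\theta-h(A_j(a))]-g_j(a).$$

**Lemma 4** *Fix $M$. For any functions $\tau_j$ on $\mathbb Z$ with $|\tau_j|\le M\delta$ and $|\nabla\tau_j|\le M\delta^2$,*
$$(1+o(1))\kappa L(\theta)\ge\sum_jE_\theta\Big\{\frac{\delta^2H}{\sigma^2}+\frac{\sigma^2}4\big[\min(D_j^2,M^2\delta^2)+\nabla\tau_j-\tau_j^2\big]\Big\}-O(\log N),$$
*all functions being evaluated at the state at step $j$.*

*Proof.* We average two inequalities.

For the first, let $\zeta_j$ be $D_j$ clipped to $[-M\delta,M\delta]$. Lemma 1(iv) gives $d_j=\sigma^2(D_j+g_j)+O(\ell_j)$. Lemma 1(iii), with $\gamma=g_j+\zeta_j$, then gives
$$(1+o(1))\kappa\ell_j\ge g_jd_j-\sigma^2g_j^2/2+\sigma^2(\zeta_jD_j-\zeta_j^2/2)-O(\delta^3).$$
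As $\zeta_jD_j\ge\zeta_j^2$, summing and using (9) yields
$$(1+o(1))\kappa L(\theta)\ge\sum_jE_\theta\Big\{\frac{\delta^2H}{\sigma^2}+\frac{\sigma^2}2\min(D_j^2,M^2\delta^2)\Big\}-O(1).\tag{10}$$

For the second we combine a forward and a backward martingale, an idea due to Lyons and Zheng [11]. Put
$$\gamma_j^+=[g_j-\tau_j-(1-\alpha)\nabla\tau_j](a_j),\qquad\gamma_j^-=[g_j+\tau_j](a_{j+1}),$$
and $X^\pm=\sum_j[\gamma_j^\pm\eta_j-\Gamma(\gamma_j^\pm)]$. Then $E_0\{e^{X^+}\}=1$.

On the event $a_{N+1}=k$ we have $a_{j+1}=k-\sum_{i>j}u_i$. There $e^{X^-}$ coincides with a martingale of mean one run backwards in time. Summing over $k$ gives $E_0\{e^{X^-}\}\le N+1$.

Since $u_j\eta_j=(1-\alpha)u_j$,
$$(\gamma_j^++\gamma_j^-)\eta_j=2g_j\eta_j+\sigma^2\nabla\tau_j+O(\delta^3),$$
$$\Gamma(\gamma_j^+)+\Gamma(\gamma_j^-)=\sigma^2(g_j^2+\tau_j^2)+O(\delta^3).$$
By (9), $(X^++X^-)/2=X+O(1)$, where
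$$X=\frac{\Phi(1,y_{N+1})}{\sigma^2\delta}+\sum_j\Big[\frac{\delta^2H}{\sigma^2}+\frac{\sigma^2}2(\nabla\tau_j-\tau_j^2)\Big].$$
The Cauchy–Schwarz inequality gives $E_0\{e^X\}=O(\sqrt N)$. By Lemma 3, $(1+o(1))\kappa L(\theta)\ge E_\theta\{X\}-O(\log N)$. Average this with (10). $\square$

The next lemma says that a block of counter values can serve only a limited range of $\theta$ at low cost. The choice of $\tau_j$ adapts the transport proof of the logarithmic Sobolev inequality [5].

Split $\mathbb Z$ into blocks of $\lceil N^{3/5}\rceil$ consecutive integers, with a uniform random offset independent of the data. Their length on the $y$ scale is $b=\delta^2\lceil N^{3/5}\rceil=o(1)$. Let $B_j$ be the block containing $a_j$.

**Lemma 5** *Fix $\varepsilon\in(0,1/4)$. To each step $j$ and block $B$ attach a level $w_{j,B}\ge0$, uniformly bounded and independent of $\theta$. There are functions $\lambda_{j,B}(\theta)\ge0$ such that*
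$$\int\lambda_{j,B}(\theta)\,d\theta\le\frac{b\,w_{j,B}^2}{4\kappa(1-2\varepsilon)},\tag{11}$$
$$(1+o(1))\kappa\delta L(\theta)\ge\frac1N\sum_jE_\theta\Big\{\frac{H(t_j,y_j)}{\sigma^2}+\frac{\sigma^2}4\big[w_{j,B_j}-\lambda_{j,B_j}(\theta)\big]\Big\}-o(1),\tag{12}$$
*where the expectation includes the offset.*

*Proof.* Fix $j$ and $B$, and drop these indices. Let $B^\circ$ be $B$ without its last $\lceil N^{1/2}\rceil$ points. If $w=0$, take $\lambda=0$, and $\tau=0$ on $B^\circ$ and at the next point. Otherwise put $\omega=\delta^2w/2$ and
$$\rho_\lambda(a)=\sqrt{\omega/\pi}\,\exp\Big(1-\frac{D(a)^2+\delta^2\lambda}\omega\Big).$$
Let $\lambda(\theta)$ be the smallest $\lambda\ge0$ for which $\sum_{B^\circ}\rho_\lambda\le1-2\varepsilon$.

Since $se^{-s/\omega}\le\omega/e$ for $s\ge0$, we have $(1-2\varepsilon)\delta^2\lambda\le(\omega/e)\sum_{B^\circ}\rho_0$. Also $D(a)$ is affine in $\theta$ with slope $\kappa$, so $\int_{\mathbb R}\rho_0(a)\,d\theta=e\omega/\kappa$. This proves (11).

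Let $\mathcal N$ be the standard normal c.d.f. On $B^\circ$ and at the next point, define
$$\tau(a)=\sqrt{\omega/2}\;\mathcal N^{-1}\Big(\varepsilon+\sum_{a'\in B^\circ,\,a'<a}\rho_\lambda(a')\Big).$$
Then $\tau^2\le\omega\log(1/\varepsilon)$ and $\rho_\lambda=O(\delta)$. For $a\in B^\circ$, Taylor's formula gives
$$0\le\nabla\tau=\omega\exp\Big(1+\frac{\tau^2-D^2-\delta^2\lambda}\omega\Big)+O(\delta^3)=O(\delta^2).$$
Using $e^{1+s}\ge2+s$, we obtain
$$D^2+\nabla\tau-\tau^2\ge\delta^2(w-\lambda)-O(\delta^3).$$
Choose $M$ large enough for the hypotheses of Lemma 4, and so that $M^2\delta^2\ge\delta^2w+\tau^2$. As $\nabla\tau\ge0$, the last inequality remains true with $\min(D^2,M^2\delta^2)$ in place of $D^2$.

On the rest of $B$, interpolate $\tau$ linearly to its first value in the next block. There $\nabla\tau=o(\delta^2)$, so the inequality fails by at most $O(\delta^2)$. A given integer lies in such a part for a fraction $o(1)$ of the offsets. Apply Lemma 4 and average over the offset. $\square$

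### 4.3. Arbitrary tables

*Lower bounds in Theorem 1.* Take $G=G_*$ and the test function (7). Let $w_{j,B}$ be the value, at the first point of $B$, of
$$w(t_j,y)=\frac{2G}{\sigma^4K}\Big(1-\frac{y^2}{K^2}\Big)^+ .$$
Since $\chi(\psi)\ge\min(\psi^2,1)/2$, at every state
$$\frac H{\sigma^2}+\frac{\sigma^2w_{j,B_j}}4\ge\frac G{2\sigma^2K}-o(1).$$
Bound $\lambda_{j,B_j}$ by $\sum_B\lambda_{j,B}$. We have $\int w^2\,dy=64G^2/(15\sigma^8K)$ and $\kappa\Delta\sigma^4=4G/3$. Thus (11) gives
$$\frac{\sigma^2}{4\Delta}\int_Q\sum_B\lambda_{j,B}\,d\theta\le\frac G{5(1-2\varepsilon)\sigma^2K}+o(1).$$
Average (12) over $Q$ and use $\kappa\sigma^2=f$:
$$\liminf_{N\to\infty}\frac\delta\Delta\int_QL(\theta)\,d\theta\ge\frac Gf\Big[\frac12-\frac1{5(1-2\varepsilon)}\Big]\int_0^1\frac{dt}K .$$
As $\varepsilon\to0$ the right side tends to $C_*$. Lemma 1(ii) completes the proof. $\square$

### 4.4. Threshold tables

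*Lower bound in Theorem 2.* Let the family be increasing. Couple all its members by $x_j=F_\theta^{-1}(U_j)$, with common independent uniform variables $U_j$.

For a threshold table, $a_j$ is then non-decreasing in $\theta$. Indeed, two counters cannot cross without meeting, and when they meet they use the same threshold. This ordering is what the sorting phase of Section 2.2 destroys.

Take $G=G_*/2$ and an even integer $m$. Put $\psi_i=-1+2i/m$, $\theta_i=\bar q+P(\psi_i)$ and $\Theta_i=[\theta_{i-1},\theta_i]$. Give each $\Theta_i$ mass $1/m$, spread uniformly, and let $\bar L$ be the resulting average of $L(\theta)$.

For $\theta\in\Theta_i$, use (8) with $\bar\psi_i=(\psi_{i-1}+\psi_i)/2$. Use the same level in every block, namely
$$w_i(t)=\frac{4\sqrt{(1-2\varepsilon)\kappa G\,m|\Theta_i|\,p_i}}{\sigma^2K(t)},\qquad p_i=\frac{1-\max(\psi_{i-1}^2,\psi_i^2)}4 .$$

Fix a step $j$, the offset and the variables $U_1,\dots,U_N$. Let $Y_i$ be the value of $y_j$ at $\theta_i$, and $\bar y_i$ its average over $\Theta_i$, so that $Y_{i-1}\le\bar y_i\le Y_i$. Use the left inequality when $\bar\psi_i>0$ and the right one when $\bar\psi_i<0$. Since $\sum_i\bar\psi_i=0$, summation by parts gives
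$$\frac1m\sum_i\bar\psi_i\bar y_i\ge\sum_ip_i(Y_i-Y_{i-1}).\tag{13}$$

As $\theta$ runs through $\Theta_i$, the blocks visited have total length at most $Y_i-Y_{i-1}+2b$. By (11) and the choice of $w_i$,
$$\frac{\sigma^2}{4m|\Theta_i|}\int_{\Theta_i}\lambda_{j,B_j}(\theta)\,d\theta\le\frac{Gp_i}{\sigma^2K^2}(Y_i-Y_{i-1}+2b).\tag{14}$$
When (12) is averaged over $\theta$, (13) shows that the term of $H$ linear in $y$ pays for (14), up to $o(1)$. There remains
$$\liminf_{N\to\infty}\kappa\delta\bar L\ge\int_0^1\frac1m\sum_i\Big[\frac{\sigma^2w_i}4-\frac{\bar\psi_i^2K'^2}{2\sigma^2}\Big]dt .$$
As $m\to\infty$, $m^{-1}\sum_i\sqrt{m|\Theta_i|p_i}\to\sqrt{\Delta/6}$ and $m^{-1}\sum_i\bar\psi_i^2\to1/3$. Letting also $\varepsilon\to0$, the right side tends to
$$\frac1{r_G}\Big[\sqrt{\frac{\kappa G\Delta}6}-\frac G{6\sigma^2}\Big]=\frac{G_*}{4\sigma^2r_G}.$$
Divide by $\kappa$, and use (5) and Lemma 1(ii). $\square$

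## 5. FURTHER DEVELOPMENTS AND CONCLUSIONS

When the counter is the only memory, it learns the quantile by departing from the nominal pace $\alpha j$ by an amount of order $N^{2/3}$. The optimal departure opens and closes along a cycloid. Parabolic profiles dilating like $t^{2/3}$ are also known in first-order mean field games [4].

With a uniform prior, the best table makes the two ends of $Q$ twice as expensive as its centre. A threshold table preserves the order of the distributions, and must pay 5% more to equalize the losses. A random cyclic rearrangement of $Q$ equalizes them at no first-order cost. We implement it by storing poor items for a short time.

The table $\mathcal S(\varepsilon)$ is both random and not of threshold form. For deterministic tables with arbitrary acceptance sets, our results place the minimax constant between $C_*$ and $5\cdot2^{1/3}C_*/6$, and we have not determined it. The regime $n/N\to0$ is not covered either.
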